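# The random centres of stochastic mean-shift: a Bayesian bootstrap and a sharp condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two runs of stochastic mean-shift on the same data return different cluster centres, even when they return the same clusters. We ask for the law of such a centre, starting from a sample of diameter less than the bandwidth. With uniform weights, the centre is exactly one draw of the Bayesian bootstrap of the mean. For other kernels the dynamics is nonlinear. We prove that the two laws are still mutually absolutely continuous whenever the weight function satisfies a Dini condition at the origin. The condition is sharp: every modulus violating it admits a kernel whose centre has a singular law. For smooth kernels and tight clusters, we also show that the variance between runs matches the sampling variance of their average, with error bounds uniform in the sample size and the dimension.

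## 1. Introduction

Mean-shift (MS) [1] and blurring mean-shift (BMS) [2] are deterministic, so the centres they return are functions of the data. The stochastic mean-shift (SMS) of Lapidot, Sepulcre and Trigano [3] moves one randomly drawn point at a time, so its centres also depend on the draws. Theorem 3 of [3] shows that a sample of diameter less than the bandwidth collapses almost surely (a.s.) to a point. Neither [3] nor its sequel [4] describes that point. Touri and Langbort [5] prove a.s. convergence of the asynchronous Hegselmann–Krause model, which is SMS with uniform weights. This too is an existence result.

More is known when the averaging weights do not depend on the positions. The variance of the limit on a fixed graph is studied in [6, 7]. In that setting the weights of the limit follow the stationary law of a mass redistribution chain. Billey, Burdzy, Pal and Sagan [8] find the limiting one-site law of such a chain on large complete graphs. Videla [9] determines the invariant law of a mass transport chain in a symmetric case. Explicit limit laws for random nested simplices go back at least to Letac and Scarsini [10]. These works rest on products of independent random matrices. With a smooth kernel, each SMS update matrix depends on the whole past, and we know of no earlier result on the law of the limit.

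We start from the observation that SMS with uniform weights performs Rubin's Bayesian bootstrap [11] (Proposition 1). The underlying linear identity is elementary and close to [8–10], and we claim no priority for it. Our contribution is to determine what survives in the nonlinear case:

- The centre has an almost everywhere positive density on the convex hull of the data, for every kernel satisfying a Dini condition (Theorem 1).
- No weaker modulus of continuity suffices (Theorem 2). The construction adapts the exact overlaps behind the singular Bernoulli convolutions of Erdős [12] and Garsia [13] to a slowly varying ratio.
- For smooth kernels and tight clusters, the bootstrap approximation holds uniformly in the sample size and the dimension (Theorem 3).

Section 2 describes the algorithm and its limit weights. Section 3 states the results and extends them to several clusters. All proofs are in the supplementary material.

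## 2. Description of SMS and of its limit

Table 1 collects the notations attached to a state $\mathcal X=[x_i]_{i\in[n]}$, with $x_i\in\mathbb R^d$ and $n\ge2$.

| Notation | Significance |
|---|---|
| $h$ | bandwidth |
| $\delta(\mathcal X)$ | diameter $\max_{i,j}\lVert x_i-x_j\rVert$ |
| $\bar x$, $y_i$ | mean of the state, and $x_i-\bar x$ |
| $V(\mathcal X)$ | $\sum_i\lVert y_i\rVert^2$ |
| $\Delta$ | simplex of probability row vectors of length $n$ |
| $\mu$ | uniform law on $\Delta$, i.e. Dirichlet$(1,\dots,1)$ |

*Table 1: Main notations.*

**Definition 1.** A *weight function* is a non-increasing $g:[0,\infty)\to[0,1]$ with $g(0)=1$, which is positive on $[0,1)$ and zero on $[1,\infty)$. It satisfies the *Dini condition* if
$$\int_0^1\frac{1-g(t)}{t}\,dt<\infty. \tag{D}$$

A $C^1$ convex kernel profile $\kappa$ as in [3] gives $g=\kappa'/\kappa'(0)$ on $[0,1)$. The Epanechnikov profile gives the *uniform weights*, $g=1$ on $[0,1)$. The bi-, tri- and quadweight kernels give $g(t)=(1-t)_+^{\alpha-1}$ with $\alpha=2,3,4$. All four satisfy (D).

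### 2.1. Reminders on SMS

Put
$$g_{ij}=g\!\left(\frac{\|x_i-x_j\|^2}{h^2}\right),\qquad D_i=\sum_j g_{ij},\qquad S_i=\frac1{D_i}\sum_j g_{ij}x_j .$$
Let $T_i\mathcal X$ be the state obtained by replacing $x_i$ with $S_i$. SMS is the chain $\mathcal X^{(k+1)}=T_{i_k}\mathcal X^{(k)}$, where $\mathcal X^{(0)}=\mathcal X$ and the draws $i_k$ are independent and uniform on $[n]$. The convex hull of the state can only shrink, so $\delta_k=\delta(\mathcal X^{(k)})$ is non-increasing.

### 2.2. The limit weights

Let $B_i(\mathcal X)$ be the identity matrix with its $i$th row replaced by $(g_{ij}/D_i)_j$. For a finite word $w$ of draws, let $\mathcal X_w$ be the resulting state, and define
$$A_\emptyset=I,\qquad A_{wi}=B_i(\mathcal X_w)A_w,\qquad \Delta_w=\Delta A_w .$$
The rows of $A_w$ express the points of $\mathcal X_w$ as averages of the data. They are also the vertices of the simplex $\Delta_w$, and $\Delta_{wi}\subset\Delta_w$.

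**Lemma 1.** *Let $\delta_0<h$ and $\gamma=g(\delta_0^2/h^2)$. Then*
$$\mathbb E\,\delta_k\le\delta_0\,(1-\gamma n^{-n-1})^{\lfloor k/n\rfloor}.$$
*The simplices $\Delta_{i_0\dots i_{k-1}}$ shrink a.s. to a point $W\in\Delta$, and all sample points converge to $\theta=\sum_jW_jx_j$.*

We call $\theta$ the *centre*. The *Bayesian bootstrap law* of $\mathcal X$ is the law of $\sum_jU_jx_j$ with $U\sim\mu$. It is equivalent to (that is, has the same null sets as) Lebesgue measure on $\operatorname{conv}(\mathcal X)$, taken in the affine span of the data.

## 3. Theoretical results

### 3.1. Covering property of SMS

The $n$ possible updates of a simplex cover it, and their overlap is controlled by the kernel.

**Lemma 2.** *For every word $w$,*
$$\Delta_w=\bigcup_{i\in[n]}\Delta_{wi},\qquad \mu(\Delta_{wi})=\frac{\mu(\Delta_w)}{D_i(\mathcal X_w)} .$$

With uniform weights and $\delta_0<h$ we have $D_i=n$, so the covering is a tiling by pieces of equal volume.

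**Proposition 1.** *With uniform weights and $\delta(\mathcal X)<h$, we have $W\sim\mu$. Thus $\theta$ follows the Bayesian bootstrap law, and*
$$\mathbb E\theta=\bar x,\qquad \operatorname{Cov}\theta=\frac1{n(n+1)}\sum_iy_iy_i^T .$$

### 3.2. The law of the centre for a general kernel

For other kernels the pieces overlap, and overlaps accumulated over infinitely many steps could concentrate the law on a null set. Our two main results identify the regularity which prevents this.

**Theorem 1.** *Suppose $g$ satisfies (D). For all $n,d$ and every state with $\delta(\mathcal X)<h$, the law of $W$ is equivalent to $\mu$. Hence the law of $\theta$ is equivalent to the Bayesian bootstrap law, and it has an almost everywhere positive density on $\operatorname{conv}(\mathcal X)$.*

**Theorem 2.** *Let $\omega:[0,1]\to\mathbb R_+$ be continuous and non-decreasing, with $\omega(0)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. There is a $C^1$ convex non-increasing profile such that:*

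1. *its weight function satisfies $1-g\le\omega$ on $[0,1/4]$;*
2. *SMS started from the two points $0$ and $h/2$ has a centre whose law is singular with respect to Lebesgue measure.*

So a bound $1-g\le\omega$ near the origin guarantees a density if and only if $\omega$ is a Dini modulus. For instance, $\omega(t)=\log^{-p}(e/t)$ is sufficient exactly when $p>1$. In particular, the assumptions of [3] alone do not guarantee a density.

### 3.3. Variability between runs and between samples

Theorem 1 concerns a fixed $n$. The next result is uniform in $n$ and $d$. Let $\Phi(\mathcal X)$ be the expectation of $\theta$ over the draws, which is the limit of the average of many runs.

**Theorem 3.** *Suppose $g$ is $C^1$ on $[0,1)$ with $|g'|\le\Lambda$. Let $0<a\le1$ satisfy $\eta:=\Lambda a^2\le1/200$.*

1. *Let $\delta(\mathcal X)<ah$, and let $\theta^{\mathrm u}$ be the Bayesian bootstrap draw obtained from uniform weights and the same indices $i_k$. Then*
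$$\mathbb E\big\|(\theta-\Phi(\mathcal X))-(\theta^{\mathrm u}-\bar x)\big\|^2\le(175\eta)^2\,\frac{V(\mathcal X)}{n^2}.$$
2. *Let the $x_i$ be i.i.d., with support of diameter less than $ah$, and put $\sigma^2=\mathbb E\|x_1-\mathbb Ex_1\|^2$. Then*
$$\mathbb E\big\|(\Phi(\mathcal X)-\mathbb E\Phi(\mathcal X))-(\bar x-\mathbb Ex_1)\big\|^2\le(175\eta)^2\,\frac{\sigma^2}{n}.$$

For the bi-, tri- and quadweight kernels, $\Lambda=1,2,3$. We have not optimized the constants.

In the setting of part 2 we have $\mathbb EV=(n-1)\sigma^2$. Proposition 1 and the triangle inequality then give, with absolute implied constants,
$$\mathbb E\|\theta-\Phi\|^2=(1+O(\eta))\,\frac{n-1}{n+1}\,\frac{\sigma^2}{n},\qquad \mathbb E\|\Phi-\mathbb E\Phi\|^2=(1+O(\eta))\,\frac{\sigma^2}{n}. \tag{1}$$

**Remark 1.** Take the two points $0$ and $r_0\in(0,h)$ on the line. Whichever point is drawn, their distance obeys $r_{k+1}=r_k/(1+g_k)$, where $g_k=g(r_k^2/h^2)$. Let $\xi_k=1$ if the left point is drawn at step $k$, and $\xi_k=0$ otherwise. Then
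$$\theta=\sum_{k\ge0}\xi_kb_k,\qquad b_k=r_k-r_{k+1}. \tag{2}$$
Since $g_k/(2+g_k)\le1/3$,
$$\operatorname{Var}\theta=\frac14\sum_k(r_k^2-r_{k+1}^2)\frac{g_k}{2+g_k}\le\frac{r_0^2}{12}-\frac{r_0^2\,g_0(1-g_0)}{6(1+g_0)^2}.$$
The bootstrap variance is $r_0^2/12$. Hence only uniform weights satisfy Proposition 1 for all data. The biweight kernel, for which $1-g_0=r_0^2/h^2$, shows that the order in $\eta$ in part 1 of Theorem 3 is optimal.

### 3.4. Several clusters

Call a state *settled* if it splits into blocks of diameter less than $h$ whose convex hulls are at mutual distance at least $h$. Let $\tau$ be the first step at which the state is settled.

**Proposition 2.** *Start from any state.*

1. *On $\{\tau<\infty\}$, conditionally on the first $\tau$ draws, the blocks converge to independent centres. Each has the law obtained by running SMS on that block of $\mathcal X^{(\tau)}$ alone.*
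2. *With uniform weights, $\tau<\infty$ a.s. The law of the output is therefore a countable mixture of products of Bayesian bootstrap laws.*

For other kernels we make no claim about the event $\{\tau=\infty\}$.

### 3.5. Practical consequences

With uniform weights, the iteration may be stopped at $\tau$. One Dirichlet draw per block then has exactly the law of the infinite remainder of the run.

Now take an i.i.d. cluster whose support has diameter less than $h$, still with uniform weights. MS and BMS return $\bar x$, with mean squared error $\sigma^2/n$. By Proposition 1, one SMS run has mean squared error $2\sigma^2/(n+1)$, almost twice as much.

Averaging many runs removes this excess. By (1), the dispersion of those runs also estimates the sampling error of their average, and this remains true for smooth kernels when $\eta$ is small. We do not claim such a calibration for overlapping clusters.

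## 4. Conclusion

The centre of an isolated SMS cluster of diameter less than $h$ is a Bayesian bootstrap draw for uniform weights. Its law is equivalent to the bootstrap law for every Dini kernel, and it can be singular under any weaker modulus. For smooth kernels and tight clusters, repeated runs also measure the statistical uncertainty of the centre. Whether they do so for overlapping clusters remains open.

---

# Supplementary Material

By rescaling, we take $h=1$ throughout.

## Proof of Lemma 1

At every step, each coefficient $g_{ij}/D_i$ is at least $\gamma/n$. Cut the draws into groups of length $n$. Each group equals $(1,2,\dots,n)$ with probability $n^{-n}$, independently of the others.

Let $C$ be the convex hull and $z$ the $n$th point at the start of such a group. Every update in the group is an average of points of $C$ giving weight at least $\gamma/n$ to $z$. At the end of the group, all points therefore lie in $(\gamma/n)z+(1-\gamma/n)C$. The diameter has been multiplied by at most $1-\gamma/n$, which gives the bound on $\mathbb E\delta_k$.

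The rows of $A_w$ undergo the same averagings, and a.s. infinitely many such groups occur. So the nested simplices shrink to a point $W$, and every row tends to $W$. ∎

## Proof of Lemma 2

Compute $g_{ij}$, $D_i$ and $B_i$ at $\mathcal X_w$. Given $\lambda\in\Delta$, choose $i$ with $\lambda_i$ minimal and set
$$\lambda'_i=D_i\lambda_i,\qquad \lambda'_j=\lambda_j-g_{ij}\lambda_i\quad(j\ne i). \tag{3}$$
Since $g_{ij}\le1=g_{ii}$, we have $\lambda'\in\Delta$ and $\lambda'B_i=\lambda$. Hence $\Delta=\bigcup_i\Delta B_i$, and multiplying by $A_w$ gives the covering.

The map $\lambda\mapsto\lambda A_w$ preserves the sum of the coordinates, so $\mu(\Delta_w)=|\det A_w|$. Finally $\det B_i=1/D_i$. ∎

## Proof of Proposition 1

We begin with a general $g$, for later use. Write $\gamma_w=g(\delta(\mathcal X_w)^2)$, and define the following probability densities with respect to $\mu$:
$$u_w=\frac{\mathbf 1_{\Delta_w}}{\mu(\Delta_w)},\qquad f_k=n^{-k}\sum_{|w|=k}u_w .$$
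The function $f_k$ is the density of a point drawn uniformly in the random simplex $\Delta_{i_0\dots i_{k-1}}$. By Lemma 1, $f_k\mu$ converges weakly to the law of $W$.

Lemma 2 and the bound $D_i(\mathcal X_w)\ge n\gamma_w$ give $\frac1n\sum_iu_{wi}\ge\gamma_wu_w$. The probability densities $\frac1n\sum_iu_{wi}$ and $u_w$ are thus at $L^1$ distance at most $2(1-\gamma_w)$. Averaging over $w$,
$$\|f_{k+1}-f_k\|_{L^1(\mu)}\le2\,\mathbb E\big[1-g(\delta_k^2)\big]. \tag{4}$$

With uniform weights the right side vanishes. Then $f_k=f_0=1$ almost everywhere, and $W\sim\mu$. The moments follow from $\mathbb EW_i=1/n$ and $\mathbb EW_iW_j=(1+\mathbf 1_{i=j})/(n(n+1))$. ∎

## Proof of Theorem 1

Let $\rho=(1-n^{-n-1}/2)^{1/n}\in(1/2,1)$. Call a state *small* if $g(\delta(\mathcal X)^2)>\sqrt\rho$. Since $g$ is monotone, (D) implies
$$\sum_k\big(1-g(\rho^k)\big)<\infty . \tag{5}$$
In particular $g(0+)=1$, so every state of sufficiently small diameter is small.

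**Step 1: a small state gives a density.** Here $\gamma>\sqrt\rho>1/2$, so Lemma 1 yields $\mathbb E\delta_k\le\rho^{k-n}\le2\rho^k$. By Markov's inequality,
$$\mathbb P(\delta_k^2>\rho^k)\le2\rho^{k/2}. \tag{6}$$
It follows that $\mathbb E[1-g(\delta_k^2)]\le1-g(\rho^k)+2\rho^{k/2}$. By (4) and (5), $f_k$ converges in $L^1(\mu)$ to a function $f$, which is the density of $W$.

**Step 2: this density is positive.** Let $E_k$ be the union of the $\Delta_w$ with $|w|=k$ and $\delta(\mathcal X_w)^2>\rho^k$. By (6) there are at most $2n^k\rho^{k/2}$ such words. By Lemma 2 each simplex has measure at most $(n\gamma)^{-k}$. So $\mu(E_k)\le2(\sqrt\rho/\gamma)^k$, which is summable. By the Borel–Cantelli lemma, almost every $\lambda$ lies in only finitely many $E_k$.

Fix such a $\lambda$. Lemma 2 provides an infinite word whose prefixes $w_k$ satisfy $\lambda\in\Delta_{w_k}$. Then $\delta(\mathcal X_{w_k})^2\le\rho^k$ for large $k$, and
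$$f_k(\lambda)\ge\frac{n^{-k}}{\mu(\Delta_{w_k})}\ge\prod_{l\ge0}\gamma_{w_l}>0,$$
where positivity follows from (5). A subsequence of $(f_k)$ converges to $f$ almost everywhere, so $f>0$ almost everywhere.

**Step 3: reduction to small states.** Now let $\mathcal X$ be any state with $\delta(\mathcal X)<1$. Given that the draws begin with $w$, we have $W=W'A_w$, where $W'$ is the limit weight vector of SMS started from $\mathcal X_w$. If $\mathcal X_w$ is small, Steps 1 and 2 show that this conditional law is equivalent to $\mu$ restricted to $\Delta_w$.

By Lemma 1 a small state is reached a.s., so the law of $W$ is absolutely continuous. Every finite word has positive probability. It remains to show that almost every $\lambda$ belongs to some $\Delta_w$ with $\mathcal X_w$ small.

Discard the boundaries of all the $\Delta_w$, which form a null set. Starting from $\lambda^{(0)}=\lambda$, iterate (3), each time updating the state at the selected index. This gives words $w_k$ and vectors $\lambda^{(k)}$ with positive coordinates such that $\lambda=\lambda^{(k)}A_{w_k}$. Write $x_j^{(k)}$ for the points of $\mathcal X_{w_k}$, and put
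$$\ell_k=\min_j\lambda_j^{(k)},\qquad Q_k=\sum_j\lambda_j^{(k)}\|x_j^{(k)}\|^2\ge0 .$$
If $i$ is the index selected at step $k$, then (3) gives
$$Q_k-Q_{k+1}=\ell_k\sum_jg_{ij}\|x_j^{(k)}-S_i\|^2\ge\tfrac12\,\gamma\,\ell_k\,\delta(\mathcal X_{w_k})^2 .$$

Suppose that the non-increasing diameters do not tend to $0$. Then $\sum_k\ell_k<\infty$. By (3), $\|\lambda^{(k+1)}-\lambda^{(k)}\|_1\le2n\ell_k$, so $\lambda^{(k)}$ converges. The set $Z$ of coordinates with limit $0$ is nonempty, and for large $k$ the selected index belongs to $Z$.

For those $k$, the coordinates outside $Z$ do not increase. Hence $\sum_{j\in Z}\lambda_j^{(k)}$ does not decrease. This sum is positive and tends to $0$, a contradiction. So $\mathcal X_{w_k}$ is eventually small, and the law of $W$ is equivalent to $\mu$.

Equivalent measures have equivalent images under $\lambda\mapsto\sum_j\lambda_jx_j$, which gives the statement on $\theta$. ∎

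## Proof of Theorem 2

**Step 1: the kernel.** For $m\ge2$, let $\beta_m\in(1/2,1)$ solve $\beta+\beta^2+\dots+\beta^m=1$. These numbers decrease to $1/2$ and satisfy $2\beta_m=1+\beta_m^{m+1}$. Put $\varepsilon_m=\beta_m^m=2-1/\beta_m$. Then $\varepsilon_m$ decreases to $0$, and
$$2^m\varepsilon_m=(1+\beta_m^{m+1})^m\longrightarrow1 . \tag{7}$$

The assumptions force $\omega>0$ on $(0,1]$ and $\sum_k\omega(4^{-k-2})=\infty$. Let $m_k$ be the least $m\ge2$ with $\varepsilon_m\le\omega(4^{-k-2})$. The sequence $(m_k)$ is non-decreasing and tends to infinity.

Set $p_k=2^{-m_k}$. For large $k$, minimality and (7) give $\omega(4^{-k-2})<\varepsilon_{m_k-1}\le3p_k$. Hence
$$P_K:=\sum_{k<K}p_k\longrightarrow\infty .$$

Define $r_0=1/2$ and $r_{k+1}=\beta_{m_k}r_k$, so that $r_k\ge2^{-k-1}$ and $r_k\to0$. Set
$$g(0)=1,\qquad g(r_k^2)=1-\varepsilon_{m_k},\qquad g(1)=0,$$
and interpolate linearly. This is a continuous weight function, and $\kappa(t)=\int_t^1g$ is a $C^1$ convex non-increasing profile. For $t\in[r_{k+1}^2,r_k^2]$,
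$$1-g(t)\le\varepsilon_{m_k}\le\omega(4^{-k-2})\le\omega(t),$$
which proves part 1.

Since $1/(1+g(r_k^2))=\beta_{m_k}$, the two points are at distance $r_k$ after $k$ steps. By (2), $\theta$ lies in the interval of length $r_K$ whose left endpoint is $Y_K=\sum_{k<K}\xi_kb_k$. By (7),
$$2^Kr_K\le\exp\Big(\sum_{k<K}\beta_{m_k}\varepsilon_{m_k}\Big)=\exp\big((\tfrac12+o(1))P_K\big). \tag{8}$$

**Step 2: exact overlaps.** Fix $K$. Call $k$ *admissible* if $k+m_k<K$ and $m_{k+m_k}=m_k$. For each $m$, at most $m$ indices $k<K$ with $m_k=m$ are not admissible. As $\sum_mm2^{-m}<\infty$, the sum of $p_k$ over admissible indices is $P_K-O(1)$.

Let $k$ be admissible and $m=m_k$. The numbers $b_k,\dots,b_{k+m}$ form a geometric progression of ratio $\beta_m$, so
$$b_k=b_{k+1}+\dots+b_{k+m}.$$
Exchanging the patterns $10\dots0$ and $01\dots1$ in the window $\{k,\dots,k+m\}$ therefore leaves $Y_K$ unchanged.

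Let $I_k$ be the event that this window shows one of the two patterns. The variables $c_l=|\xi_{l+1}-\xi_l|$ are independent fair bits, and
$$I_k=\{c_k=1,\ c_{k+1}=\dots=c_{k+m_k-1}=0\}.$$
Thus $\mathbb P(I_k)=p_k$. For admissible $k<l$, the events $I_k$ and $I_l$ are disjoint if $l<k+m_k$, and independent otherwise. The number of events that occur has mean $P_K-O(1)$ and variance at most $P_K$.

The windows of two occurring events can meet only if $l=k+m_k$. The expected number of such pairs is at most $\sum_{k<K}p_k^2=o(P_K)$. Remove one window from each such pair. By the inequalities of Chebyshev and Markov, with probability tending to $1$ at least $0.9P_K$ disjoint windows remain. Call the word $(\xi_0,\dots,\xi_{K-1})$ *good* when this happens.

**Step 3: counting.** Exchanges in disjoint windows can be made independently. Every value of $Y_K$ attained by a good word is therefore attained by at least $2^{0.9P_K}$ words. So there are at most $2^{K-0.9P_K}$ such values. By (8), the corresponding intervals have total length at most
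$$\exp\big((\tfrac12-0.9\ln2+o(1))P_K\big).$$
This tends to $0$, because $0.9\ln2>0.62$. These intervals contain $\theta$ with probability tending to $1$, so the law of $\theta$ has no absolutely continuous part. ∎

## Proof of Theorem 3

We work on the convex open set $\Omega=\{\mathcal X:\delta(\mathcal X)<a\}$, which every $T_i$ preserves. Put
$$v=\frac Vn,\qquad q_j=\frac1n\sum_l\|x_j-x_l\|^2=\|y_j\|^2+v\le a^2,\qquad e_i=S_i-\bar x .$$
We have $0\le1-g_{ij}\le\Lambda\|x_i-x_j\|^2\le\eta$, and hence $1\ge D_i/n\ge1-\Lambda q_i\ge1-\eta$. Since $e_i=D_i^{-1}\sum_j(g_{ij}-1)y_j$,
$$\|e_i\|\le2\eta\sqrt v. \tag{9}$$
Matrix norms below are operator norms, and $\partial_j$ is the Jacobian with respect to $x_j$.

**Step 1: derivatives of one update.** Let $R_{ij}=\partial_jS_i-I/n$. For $j\ne i$,
$$R_{ij}=\frac{g_{ij}-D_i/n}{D_i}\,I+\frac{2g'(\|x_i-x_j\|^2)}{D_i}\,(x_j-S_i)(x_j-x_i)^T .$$
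We have $\|x_i-x_j\|^2\le2(q_i+q_j)$, and $\|x_j-S_i\|^2\le2q_j$ by (9). Also $|g_{ij}-D_i/n|\le\Lambda\max(\|x_i-x_j\|^2,q_i)$. These bounds give
$$\|R_{ij}\|\le\frac{6\Lambda(q_i+q_j)}{D_i}\le\frac{7\Lambda(q_i+q_j)}n .$$
Translation equivariance gives $R_{jj}=-\sum_{l\ne j}R_{jl}$. Since $\frac1n\sum_iq_i=2v\le2q_j$, we obtain
$$\sum_i\|R_{ij}\|\le42\Lambda q_j. \tag{10}$$

**Step 2: a drift inequality.** For $i\ne j$,
$$q_j(T_i\mathcal X)=q_j+\tfrac1n\big(\|y_j-e_i\|^2-\|x_j-x_i\|^2\big).$$
By (9), $\|y_j-e_i\|^2\le\|y_j\|^2+2\eta q_j+4\eta^2v$. For every $i$ we also have $q_i(T_i\mathcal X)\le v+\|e_i\|^2\le(1+4\eta^2)v$. Summing,
$$\frac1n\sum_{i\ne j}q_j(T_i\mathcal X)+\frac1{n^2}\sum_iq_i(T_i\mathcal X)\le\Big(1-\frac{1-2\eta-8\eta^2}{n}\Big)q_j\le\Big(1-\frac1{2n}\Big)q_j. \tag{11}$$

**Step 3: the influence of one data point.** Let $\Phi_k(\mathcal X)$ be the expectation of the mean of $\mathcal X^{(k)}$. Then $\Phi_0=\bar x$ and $\Phi_{k+1}=\frac1n\sum_i\Phi_k\circ T_i$. Moreover $\Phi_k\to\Phi$ pointwise, by Lemma 1.

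Put $H_j^k=n\,\partial_j\Phi_k-I$, so that $H_j^0=0$. The chain rule gives
$$H_j^{k+1}(\mathcal X)=\frac1n\sum_{i\ne j}H_j^k(T_i\mathcal X)+\frac1{n^2}\sum_iH_i^k(T_i\mathcal X)+\frac1n\sum_i\big(I+H_i^k(T_i\mathcal X)\big)R_{ij}.$$
Suppose that $\|H_j^k\|\le168\Lambda q_j$ on $\Omega$ for all $j$. Then $\|I+H_i^k\|\le1+168\eta\le2$, and (10) and (11) yield
$$\|H_j^{k+1}\|\le168\Lambda\Big(1-\frac1{2n}\Big)q_j+\frac{84\Lambda q_j}n=168\Lambda q_j .$$
So the bound holds for all $k$.

Integrate along segments of $\Omega$ and let $k\to\infty$. The function $F=\Phi-\bar x$ then satisfies
$$\|F(\mathcal X)-F(\mathcal X')\|\le\frac{168\eta}{n}\,\|x_j-x'_j\| \tag{12}$$
whenever $\mathcal X,\mathcal X'\in\Omega$ differ only in their $j$th point.

The Efron–Stein inequality [14], applied to each coordinate of $F$, states that
$$\mathbb E\|F-\mathbb EF\|^2\le\tfrac12\sum_j\mathbb E\|F(\mathcal X)-F(\mathcal X^{[j]})\|^2,$$
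where $\mathcal X^{[j]}$ has its $j$th point resampled independently. By (12), the right side is at most $(168\eta)^2\sigma^2/n$. This proves part 2.

**Step 4: the coupling.** In any array of $n$ points, moving the $i$th point by $s=-y_i+e$ changes $V$ by
$$2\langle e,s\rangle-\big(1+\tfrac1n\big)\|s\|^2=-\|y_i\|^2+\|e\|^2-\tfrac1n\|s\|^2 . \tag{13}$$
Let $s_k$ be the displacement made by SMS at step $k$, and put $\Gamma=\sum_k\mathbb E\,v(\mathcal X^{(k)})$. By (9) and (13), the conditional expected decrease of $V$ in one step is at least $(1-4\eta^2)v$. Together with (9), this gives
$$\Gamma\le\frac{V(\mathcal X)}{1-4\eta^2},\qquad\sum_k\mathbb E\|s_k\|^2\le(1+2\eta)^2\,\Gamma .$$

Run SMS with uniform weights on the same data and draws, and call its displacements $s_k^{\mathrm u}$. The difference of the two states is an array $[z_i]$ which starts at zero. At step $k$, its $i_k$th point moves by
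$$t_k=s_k-s_k^{\mathrm u}=-(z_{i_k}-\bar z)+e_{i_k},$$
where $e_{i_k}$ is computed at $\mathcal X^{(k)}$. Sum the left side of (13) for this array and use $V\ge0$. We get $\sum_{k<K}\|t_k\|^2\le2\sum_{k<K}\langle e_{i_k},t_k\rangle$ for every $K$. The Cauchy–Schwarz inequality and (9) then give
$$\sum_k\mathbb E\|t_k\|^2\le16\eta^2\,\Gamma .$$

Let $N_k$ be $\Phi(\mathcal X^{(k)})$ minus the mean of the uniform-weight state at step $k$. This is a bounded martingale, which starts at $\Phi(\mathcal X)-\bar x$ and converges to $\theta-\theta^{\mathrm u}$. By (12),
$$n\|N_{k+1}-N_k\|\le\|t_k\|+168\eta\|s_k\|.$$
Orthogonality of the increments and Minkowski's inequality give
$$n\big(\mathbb E\|N_\infty-N_0\|^2\big)^{1/2}\le\big(4\eta+168\eta(1+2\eta)\big)\sqrt\Gamma\le175\,\eta\sqrt{V(\mathcal X)} .$$
This proves part 1. ∎

## Proof of Proposition 2

**Part 1.** In a settled state, different blocks give each other zero weight. Their hulls can only shrink, so this remains true at all later steps. After $\tau$, the subsequences of draws falling in the different blocks are independent. Each is i.i.d. uniform on its block and determines the limit of that block. This proves part 1.

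**Part 2.** Take uniform weights, and join $i\ne j$ by an edge when $\|x_i-x_j\|<1$. We use the energy $\mathcal E=\sum_{i<j}\min(\|x_i-x_j\|^2,1)$, as in the ascent argument of [3]. Updating point $i$ decreases $\mathcal E$ by at least
$$\sum_{j\sim i}\big(\|x_i-x_j\|^2-\|S_i-x_j\|^2\big)=(D_i+1)\|S_i-x_i\|^2 .$$
Taking expectations shows that $\sum_i\|S_i-x_i\|^2$ is a.s. summable along the run. The points are bounded, so
$$\sum_{\text{edges }\{i,j\}}\|x_i-x_j\|^2=-\sum_iD_i\langle S_i-x_i,x_i\rangle\longrightarrow0 .$$
Eventually every distance is either below $1/3$ or at least $1$, and every displacement is below $1/3$. From then on, the graph is a fixed disjoint union of cliques.

Fix a word $w$ such that the graph of $\mathcal X_w$ is a disjoint union of cliques. Let $G_w$ be the event that the draws begin with $w$ and that the graph never changes afterwards. Countably many such events cover almost all runs, so it suffices to show that $\tau<\infty$ a.s. on each $G_w$.

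Condition on the prefix $w$. Consider the auxiliary process which uses the same subsequent draws but ignores all weights between different cliques. It agrees with SMS on $G_w$. By Proposition 1 and the argument of part 1, its blocks converge to centres $\theta_l$ with independent uniform weight vectors.

For $l\ne m$, the quantity $\|\theta_l-\theta_m\|^2-1$ is a polynomial in two of these vectors. There are two cases.

- The polynomial vanishes identically on the product of the two simplices. Then the two hulls are already at distance $1$, and they never get closer.
- Otherwise it is a.s. nonzero. On $G_w$ it is nonnegative, hence a.s. positive. The two hulls shrink to $\theta_l$ and $\theta_m$, so they are eventually more than $1$ apart.

There are finitely many pairs of blocks, so $\tau<\infty$ a.s. on $G_w$. The description of the output follows from part 1 and Proposition 1. ∎
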